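# Simplex Descent Oracles: the price of gradient steps in blended conditional gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** The blended conditional gradient algorithm (BCG) interleaves Frank–Wolfe steps with gradient steps on the weights of the active vertices. We determine the worst-case cost of these gradient steps. With its original simplex gradient descent routine, BCG needs $\Theta(\varepsilon^{-2})$ gradient evaluations in high dimension, whereas plain Frank–Wolfe needs $O(\varepsilon^{-1})$. Nesterov acceleration of the routine lowers the count to $\Theta(\varepsilon^{-3/2})$. The best count for any routine that moves in the span of its gradients, a class that includes conjugate gradient and quasi-Newton methods, is $\Theta(\varepsilon^{-4/3})$. For strongly convex objectives in dimension $n$, the linear rate is slowed by factors $n$, $n^{1/2}$ and $n^{1/3}$, respectively, the last two being sharp up to a logarithm. All lower bounds hold for Euclidean projection onto a simplex, starting from a vertex and using an exact linear programming solver.

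## 1 Introduction

The Frank–Wolfe algorithm minimizes an $L$-smooth convex function over a polytope $P$ of diameter $D$ to accuracy $\varepsilon$ with $O(LD^2/\varepsilon)$ gradient evaluations, in every dimension. Its corrective variants store the iterate as a convex combination of *active* vertices and spend some iterations improving the weights. The blended conditional gradient algorithm (BCG) of Braun, Pokutta, Tu and Wright (2019) assigns this task to a *simplex descent oracle*. They implement the oracle by a Euclidean gradient step on the weights, called simplex gradient descent (SiGD).

Their convergence bound involves the *simplicial curvature* $C^\Delta$, the largest smoothness constant of the objective as a function of the weights. It can exceed $LD^2$ by a factor of order $\dim P$. This factor comes from a worst-case estimate of a single step, and it need not persist over a whole run. The oracle is always warm-started, it can use line searches, and it can drop the vertices that make its subproblem ill-conditioned. SiGD can also be replaced by a better gradient method.

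We therefore ask: *what is the least total number of gradient evaluations that BCG can achieve, over all gradient methods used as its simplex descent oracle?* The answer is $\Theta((LD^2/\varepsilon)^{4/3})$. Thus every such method makes BCG polynomially slower than plain Frank–Wolfe in the worst case. SiGD itself makes it quadratically slower.

### Related work

Braun et al. (2019, Sections 4.1 and 7) leave the effect of other oracle implementations open. They also ask whether an accelerated one could give the tradeoffs of conditional gradient sliding (Lan and Zhou, 2016), which uses $O(\varepsilon^{-1/2})$ gradients. We show that, with the outer loop unchanged, accelerated gradient oracles do not even attain $O(\varepsilon^{-1})$. Acceleration after a burn-in phase is possible with a different outer loop (Diakonikolas et al., 2020).

The closest work is that of Tsuji, Tanaka and Pokutta (2022). They replace SiGD by a pairwise step, which changes only two weights, and obtain dimension-free rates. Their Remark 3.1 notes that the analysis of SiGD gives no such rate, but they prove no lower bound. Proposition 1 in the preprint of Halbey et al. (2025) states that SiGD does satisfy a dimension-free descent guarantee, which would give the rate $4LD^2/T$. Theorem 4.1 below is a counterexample to that part of the proposition. It does not affect their other corrective steps.

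The standard lower bounds for conditional gradients count discovered vertices or linear programming calls (Jaggi, 2013; Lan, 2013; Grimmer and Liu, 2026). For smooth convex problems they cannot exceed order $1/\varepsilon$.

We use several known ideas. Section 4 rests on a monotonicity property of steepest descent due to Akaike (1959). Section 5 represents gradient methods by polynomials, as in Nemirovski and Yudin (1983), and our stable oracles are related to the oblivious methods of Arjevani and Shamir (2016). Cube-root rates for a single quadratic with Hessian of bounded trace follow from the classical treatment of outlying eigenvalues (Axelsson and Lindskog, 1986), and Liu et al. (2023) give nearly matching lower bounds. Learning curvature from rejected steps, as our Algorithm 2 does, appears in Jiang and Mokhtari (2023). Our main new ingredient is an instance that forces a hard subproblem on the oracle $\Omega(1/\varepsilon)$ times, however it solved the earlier ones.

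### Contribution

The table summarizes the results for $LD^2=\Theta(1)$. Its last column is the factor multiplying $(LD^2/\mu)\log(LD^2/\varepsilon)$, where $\mu$ is the geometric strong convexity and $n=\dim P$.

| Simplex descent oracle | Gradient evaluations, unrestricted dimension | Factor in the linear rate |
|---|---|---|
| SiGD | $\Theta(\varepsilon^{-2})$ | $n$ |
| Best stable oracle (Nesterov's method) | $\Theta(\varepsilon^{-3/2})$ | $n^{1/2}$, up to a logarithm |
| Best span oracle | $\Theta(\varepsilon^{-4/3})$ | $n^{1/3}$, up to a logarithm |
| Pairwise step (known; not a span oracle) | $\Theta(\varepsilon^{-1})$ | $1$ |

**Simplex gradient descent.** The dimension-free rate of the original BCG is $\Theta(T^{-1/2})$. Its linear convergence bound is tight even when $C^\Delta$ is of order $nLD^2$ (Theorem 4.1).

**All span oracles.** The other two lower bounds allow randomization and free exact line searches. They even let the oracle choose its coefficients with full knowledge of its subproblem (Theorem 5.1).

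**Matching upper bounds.** All three exponents are attained for every smooth convex objective (Theorem 3.1).

### Outline

Section 2 recalls BCG and defines the oracle classes. Section 3 proves the upper bounds. Section 4 proves the lower bound for SiGD, and Section 5 those for general oracles. Section 6 discusses the scope of the results. An interpolation inequality is proved in the appendix.

## 2 Preliminaries

Let $P$ be a polytope of dimension $n$ and Euclidean diameter $D$. Let $f$ be convex with $L$-Lipschitz gradient on the ambient space, and let $f^*=\min_Pf$.

For a vertex set $S$, put $f_S(\lambda)=f(\sum_{v\in S}\lambda_vv)$, and let $L_{f_S}$ be the Euclidean smoothness constant of $f_S$ on the probability simplex. We write $d_S(\lambda)$ for $\nabla f_S(\lambda)$ with the mean of its entries subtracted from each entry. The *local gap* is
$$g_S(x)=\max_{u,v\in S}\langle\nabla f(x),u-v\rangle .$$

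Following Lacoste-Julien and Jaggi (2015), $f$ has *geometric strong convexity* $\mu$ if, whenever $x\in\operatorname{conv}S$,
$$f(x)-f^*\le\frac1{2\mu}\Big(\max_{u\in S,\,v\in P}\langle\nabla f(x),u-v\rangle\Big)^2. \tag{1}$$

**Fact 2.1.** *Let $P$ be a simplex with vertices $v_i$, and let $f(x)=\frac12\|x-b\|^2$. If $\|\sum_i\xi_iv_i\|^2\ge\kappa\|\xi\|_1^2$ whenever $\sum_i\xi_i=0$, then (1) holds with $\mu=4\kappa$.*

*Proof.* Let $\xi$ be the weight vector of $x$ minus that of the minimizer, and let $g$ be the maximum in (1). The positive part of $\xi$ is supported on $S$. Hence $f(x)-f^*\le\frac g2\|\xi\|_1-\frac\kappa2\|\xi\|_1^2\le g^2/(8\kappa)$. ∎

### 2.1 Blended Conditional Gradients

The weak-separation oracle of Braun, Pokutta and Zink (2017) has an accuracy $K\ge1$. Given $x$ and $\Phi>0$, it either returns a vertex $v$ with $\langle\nabla f(x),x-v\rangle\ge\Phi/K$, or returns **false**, certifying that this quantity is at most $\Phi$ on all of $P$. We regard $K$ as a constant.

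> **Algorithm 1: BCG** (Braun et al., 2019)
>
> Start at a vertex $x$, with $S=\{x\}$ and $\Phi=\Phi_0=\frac12\max_{v\in P}\langle\nabla f(x),x-v\rangle$. In each iteration:
>
> 1. If $g_S(x)\ge\Phi$, call the simplex descent oracle. It replaces $(x,S)$ by $(x',S')$ with $S'\subseteq S$, $x'\in\operatorname{conv}S'$ and $f(x')\le f(x)$.
> 2. Otherwise call the weak-separation oracle.
>    - If it returns **false**, halve $\Phi$ (*gap step*).
>    - If it returns $v$, move to the minimizer of $f$ on $[x,v]$. Replace $S$ by a minimal subset of $S\cup\{v\}$ whose convex hull contains the new point (*Frank–Wolfe step*).

A call in Line 1 is a *drop step* if $S'\ne S$, and a *descent step* otherwise. SiGD follows the direction $-d_S(\lambda)$ to the boundary of the probability simplex. If the boundary point is no worse than the current one, SiGD moves there and drops a vertex. Otherwise it performs an exact line search.

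**Fact 2.2** (Braun et al., 2019, Lemmas 4.1 and A.1 and the proof of Theorem 3.1).

1. *A descent step of SiGD decreases $f$ by at least $g_S(x)^2/(4L_{f_S})$, and $L_{f_S}\le LD^2|S|/4$.*
2. *A Frank–Wolfe step decreases $f$ by at least $\frac\Phi{2K}\min\{1,\frac{\Phi}{KLD^2}\}$.*
3. *Throughout Algorithm 1, $f(x)-f^*\le2\Phi$. Under (1), also $f(x)-f^*\le8\Phi^2/\mu$.*

The upper bounds hold for every weak-separation oracle. The lower bounds use the standard *LP implementation*. It may first look for a suitable vertex among the previously active ones. Failing that, it minimizes $\langle\nabla f(x),v\rangle$ over all vertices, breaking ties by smallest index. It returns the minimizer if this meets the threshold $\Phi/K$, and **false** otherwise.

### 2.2 Span Oracles

A simplex descent oracle is a *span oracle* if a call at weights $\lambda$ generates points
$$\lambda^0=\lambda,\qquad\lambda^j=\lambda-\sum_{i<j}\eta_{ji}\,d_S(\lambda^i)\quad(1\le j\le q), \tag{2}$$
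and returns $\lambda^q$. The *cost* of the call is $q\ge1$. A Frank–Wolfe step costs one gradient evaluation, and a gap step costs none.

The intermediate points in (2) may be infeasible. The choice of $q$, $S'$ and the coefficients may depend on $\Phi$, on the current and earlier iterates, and on random bits. It may also depend on the entire restriction of $f$ to the affine hulls of the current and earlier active sets. Examples are SiGD, momentum methods, conjugate gradients, and BFGS started from a multiple of the identity, each truncated at the boundary of the simplex.

Define polynomials by
$$p_0=1,\qquad p_j(\theta)=1-\theta\sum_{i<j}\eta_{ji}\,p_i(\theta). \tag{3}$$
We call $p_q$ the *polynomial of the call*. It has degree at most $q$, and $p_q(0)=1$. It is the factor by which the same coefficients would multiply the error on a one-dimensional quadratic of curvature $\theta$.

A span oracle is *stable* if $|p_q|\le1$ on $[0,L_{f_S}]$ whenever $f$ is quadratic. This holds for any method whose coefficients are fixed in advance so as not to increase any $L_{f_S}$-smooth convex quadratic. Truncation preserves stability, because it replaces $p_q$ by a convex combination of $p_q$ and $1$.

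## 3 Accelerated Simplex Descent

Algorithm 2 is an accelerated gradient method in the form of Nesterov (2005), except that a failed descent test enlarges the metric by a rank-one term. We write $h(\xi)=f_S(\lambda+\xi)$ for vectors $\xi$ with zero sum, so that $\nabla h(\xi)=d_S(\lambda+\xi)$.

> **Algorithm 2: Accelerated simplex descent**, with parameter $\omega\ge|S|^{1/3}$
>
> 1. Set $B=\omega^2LD^2I$, $\xi=0$, $G=0$ and $j=1$.
> 2. While $j\le\lceil6\omega\rceil$:
>    - Set $y=\frac{j-1}{j+1}\xi-\frac2{j+1}B^{-1}G$, $\;s=-\frac12B^{-1}\nabla h(y)$ and $w=\nabla h(y+s)-\nabla h(y)$.
>    - If $w^\top s\le s^\top Bs$, *accept*: set $\xi\leftarrow y+s$, $\;G\leftarrow G+\frac j4\nabla h(y)$, $\;j\leftarrow j+1$.
>    - Otherwise *reject*: set $B\leftarrow B+ww^\top/(w^\top s)$.
> 3. Take the largest $\eta\in[0,1]$ with $\lambda+\eta\xi\ge0$. Return these weights and their support.

This is a span oracle, since $B^{-1}g$ lies in the span of $g$ and the rejected vectors $w$. Unlike SiGD, it uses the value $LD^2$ and may evaluate gradients outside $P$.

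**Theorem 3.1.** *Assume $\Phi_0\le LD^2$, enlarging $L$ if necessary. Let $0<\varepsilon\le LD^2/2$ and $k=\min\{n,LD^2/\varepsilon\}$. Set $\vartheta=1$ for SiGD, and let $\vartheta\in\{1/2,1/3\}$ for Algorithm 2 with $\omega=|S|^\vartheta$. Then BCG reaches $f(x)-f^*\le\varepsilon$ with*
$$O\Big(k^\vartheta\,\frac{LD^2}\varepsilon\Big)$$
*gradient evaluations. Under (1), the number is also*
$$O\Big(k^\vartheta\,\frac{LD^2}\mu\log\frac{LD^2}\varepsilon\Big).$$

The proof uses the following guarantee for one call.

**Lemma 3.2.** *Algorithm 2 has cost $O(\omega)$. It makes a drop step or decreases $f$ by at least $g_S(x)^2/(4LD^2)$. For $\omega=|S|^{1/2}$ it never rejects and is stable.*

*Proof.* Let $V$ have columns $v-\bar v$ for $v\in S$, where $\bar v$ is the centroid of $S$. Then $\nabla h=V^\top\nabla f$ and $\|V\|_F^2\le|S|D^2/2$.

We first count rejections. Each $w$ equals $V^\top\delta$ for a difference $\delta$ of gradients of $f$, and cocoercivity gives $w^\top s\ge\|\delta\|^2/L$. After $R$ rejections, therefore,
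$$B=\omega^2LD^2I+LV^\top UU^\top V, \tag{4}$$
where $U$ has $R$ columns of norm at most $1$. By Cauchy–Schwarz, a rejection multiplies $\det B$ by
$$1+\frac{w^\top B^{-1}w}{w^\top s}\ge1+\frac{w^\top s}{s^\top Bs}>2.$$
Applying $\ln(1+t^2)\le t$ to the singular values of $V^\top U/(\omega D)$ yields
$$R\ln2\le\frac{\|V\|_F\|U\|_F}{\omega D}\le\frac{\sqrt{|S|R/2}}\omega .$$
Hence $R\le2|S|/\omega^2\le2\omega$, and the cost is $O(\omega)$.

Next let $a_j=j/4$ and $A_j=j(j+1)/8$. After $j$ acceptances, at points $y_1,\dots,y_j$, put
$$\psi(\zeta)=\tfrac12\zeta^\top B\zeta+\sum_{i\le j}a_i\big[h(y_i)+\langle\nabla h(y_i),\zeta-y_i\rangle\big].$$
We claim that $A_jh(\xi)\le\min\psi$ throughout. This holds initially, and a rejection only increases $\psi$. Consider the $j$-th acceptance, with $g=\nabla h(y)$. The old $\psi$ is minimized at $z=-B^{-1}G$, and $A_jy=A_{j-1}\xi+a_jz$. By convexity, the new minimum is at least
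$$A_{j-1}h(\xi)+a_j\big[h(y)+\langle g,z-y\rangle\big]-\tfrac{a_j^2}2g^\top B^{-1}g\ \ge\ A_jh(y)-\tfrac{a_j^2}2g^\top B^{-1}g.$$
Convexity and the acceptance test give $h(y+s)\le h(y)+\langle g+w,s\rangle\le h(y)-\frac14g^\top B^{-1}g$. Since $2a_j^2\le A_j$, the claim follows.

At termination $2A_j\ge9\omega^2$. Thus, for every $\zeta$ with zero sum,
$$h(\xi)\le h(\zeta)+\frac{\zeta^\top B\zeta}{9\omega^2}. \tag{5}$$
Take $\zeta=\gamma(e_v-e_u)$, where $u,v$ attain the local gap. By (4),
$$\zeta^\top B\zeta\le(2\omega^2+R)LD^2\gamma^2\le4\omega^2LD^2\gamma^2.$$
Smoothness and (5) give $h(\xi)\le h(0)-\gamma g_S(x)+LD^2\gamma^2$. Optimizing over $\gamma$ proves the stated decrease when $\eta=1$. When $\eta<1$, a vertex is dropped, and $f$ does not increase by convexity.

If $\omega^2=|S|$, then $w^\top s\le L\|Vs\|^2\le s^\top Bs$, so no step is rejected and the coefficients are fixed. The same recursion applies to $h(\xi)=\theta(1+\xi)^2/2$ on the real line, for $0<\theta\le\omega^2LD^2$. There, (5) with $\zeta=0$ gives $|p_q(\theta)|\le1$. ∎

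*Proof of Theorem 3.1.* Divide the iterations into epochs of constant $\Phi$. By Fact 2.2, only epochs with $\Phi>\varepsilon/2$ matter, and each contains at most $4K^2LD^2/\Phi$ Frank–Wolfe steps. Summing gives $O(LD^2/\varepsilon)$ Frank–Wolfe steps. The drop steps are no more numerous. Active sets are affinely independent by minimality, so $|S|=O(k)$ throughout.

A descent step gains at least $\Phi^2/(4\Gamma)$, where $\Gamma=O(kLD^2)$ for SiGD and $\Gamma=LD^2$ for Algorithm 2. There are thus $O(\Gamma/\varepsilon)$ descent steps. A call costs $1$ for SiGD and $O(k^\vartheta)$ for Algorithm 2, which gives the first bound.

Under (1), an epoch contains at most $16K^2LD^2/\mu$ Frank–Wolfe steps and $32\Gamma/\mu$ descent steps. There are $O(\log(LD^2/\varepsilon))$ relevant epochs, which gives the second bound. ∎

## 4 Lower Bound for Simplex Gradient Descent

On the following instance, BCG first collects all vertices by Frank–Wolfe steps. Afterwards SiGD oscillates in two directions of curvature $\Theta(n)$, while the minimizer lies at constant distance in a direction of curvature $\Theta(1/n)$.

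**Theorem 4.1.** *For every sufficiently large $n$ divisible by $6$, there are an $n$-dimensional simplex with $D^2\le6$, an objective $f(x)=\frac12\|x-b\|^2$ with $\mu\ge1/n$, and a start vertex with the following property. BCG with SiGD and the LP implementation with $K=1$ satisfies*
$$f(x_T)-f^*\ge\frac1{200n}\exp\Big(-\frac{250\,T}{n^2}\Big)\qquad\text{for all }T\ge0.$$
*The same holds if SiGD is replaced by an exact search along the projected gradient path.*

Taking $n\approx1/(400\varepsilon)$ shows that $\Omega(\varepsilon^{-2})$ iterations are needed. For $\varepsilon\le n^{-2}$, the theorem gives $\Omega(n^2\log(1/\varepsilon))$ iterations. Only $O(\log(1/\varepsilon))$ of them are gap steps, so both bounds match Theorem 3.1.

*Proof.* We work with weights $\lambda_0,\dots,\lambda_n$. Split $\{1,\dots,n\}$ into sets $I_1,I_2$ of sizes $n/3$ and $2n/3$. Choose signs $\sigma_i=\pm1$, with equally many of each sign in each set. Put
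$$y_l=\sum_{i\in I_l}\sigma_i\lambda_i-\frac{\lambda_0}{2n},\qquad f=\frac12\sum_{i=1}^n\lambda_i^2+\frac{y_1^2+y_2^2}4+\frac{n-1/4}{2n^2}\lambda_0^2+\frac{\lambda_0}{4n}.$$
The Hessian $H$ is positive definite, with diagonal entries at most $3/2$. The substitution $x=H^{1/2}\lambda$ puts the problem in the stated form, up to an additive constant, with $D^2\le6$. If $\xi$ has zero sum, then $\xi^\top H\xi\ge\sum_{i\ge1}\xi_i^2\ge\|\xi\|_1^2/(4n)$. So $\mu\ge1/n$ by Fact 2.1. We start at $e_0$ and write $c=\nabla f(\lambda)$.

*The first $n$ iterations are Frank–Wolfe steps.* We show by induction that after $t\le n$ iterations, with $W=n+t$:

- $\lambda_0=n/W$, exactly $t$ other weights equal $1/W$, and the rest vanish;
- $y_l=\delta_l/W$ with $\delta_l=\pm\frac12$, that is, the active signs in $I_l$ sum to $1$ or $0$.

In any such state, differentiation gives
$$Wc_i=W\lambda_i+\frac{\sigma_i\delta_l}2\quad(i\in I_l),\qquad Wc_0=\frac54+\frac{t-1-\delta_1-\delta_2}{4n},\qquad W\langle c,\lambda\rangle=\frac54. \tag{6}$$
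For $t<n$, some inactive $i$ has $\sigma_i\delta_l<0$. These indices are exactly the minimizers of $c$, with $Wc_i=-1/4$. Hence $\langle c,\lambda\rangle-\min_ic_i=3/(2W)$. In particular $\Phi_0=3/(4n)$, and $3/(2W)>\Phi_0$ for all $t<n$.

Since $0\le1+\delta_1+\delta_2\le t$, the local gap is at most
$$\frac{1/2+t/(4n)}{W}\le\frac1{2n}<\Phi_0.$$
So BCG takes a Frank–Wolfe step toward one of these indices $i$. Step length $1/(W+1)$ leads to a state of the same form, with $\delta_l$ reversed. In that state (6) gives $c_i=\langle c,\lambda\rangle$, so this step length is the one chosen by exact line search. This completes the induction.

After $n$ iterations all vertices are active, and
$$\lambda_0=\frac12,\qquad f=\frac3{8n},\qquad c=\frac1{2n}\Big(\mathbb 1-\frac{\sigma^1+\sigma^2}4+\frac{e_0}2\Big), \tag{7}$$
where $\sigma^l$ is the sign vector supported on $I_l$.

*No vertex is ever dropped.* Call $\lambda$ *symmetric* if it is constant on each of the four sign classes in $I_1$ and $I_2$. The state (7) is symmetric. Gradient steps and projections preserve symmetry.

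We claim that a feasible symmetric point with $f\le3/(8n)$ has only positive weights. Every feasible point satisfies
$$nf\ge\frac{(1-\lambda_0)^2+\lambda_0^2}2+\frac{\lambda_0}4-\frac1{8n}=\Big(\lambda_0-\frac38\Big)^2+\frac{23}{64}-\frac1{8n}. \tag{8}$$
So $f\le3/(8n)$ forces $\lambda_0\ge1/4-o(1)$. It also forces $y_l=O(n^{-1/2})$. If a sign class of $I_l$ had zero weight, all of $I_l$ would thus have weight $O(n^{-1/2})$. The other set has at most $2n/3$ elements, so we would get
$$nf\ge\frac34(1-\lambda_0)^2+\frac{\lambda_0^2}2+\frac{\lambda_0}4-o(1)\ge\frac7{16}-o(1)>\frac38.$$
This proves the claim.

Consequently SiGD always rejects its boundary point and performs a steepest descent step with exact line search. The best point on the projected gradient path also has positive weights, so it is the same point. While all vertices are active, a local gap below $\Phi$ makes the weak-separation oracle return **false**. Every later iteration is therefore a steepest descent step or a gap step.

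*All later step lengths are $O(1/n)$.* Let $Q$ be the Hessian restricted to vectors with zero sum. Up to $O(1)$ in operator norm,
$$Q=\tfrac12\sigma^1(\sigma^1)^\top+\tfrac12\sigma^2(\sigma^2)^\top,$$
and the right-hand side has nonzero eigenvalues $n/6$ and $n/3$. For the unit vector $u$ in the direction of $d_S(\lambda)$, put
$$m=u^\top Qu,\qquad s=\|Qu-mu\|.$$
The step length is $1/m$. In state (7), the squared components of $u$ along $\sigma^1$ and $\sigma^2$ are $1/3+o(1)$ and $2/3+o(1)$. Therefore $s^2=(\frac29+o(1))(n/6)^2$.

Akaike's observation is that $s$ cannot decrease. Indeed, the next unit direction is $u'=-(Qu-mu)/s$, which is orthogonal to $u$, and so
$$s'\ge|\langle u,Qu'-m'u'\rangle|=|\langle Qu,u'\rangle|=s.$$
Since $s^2\le\|Qu\|^2\le\|Q\|m$, every step length is at most $(54+o(1))/n\le60/n$.

*The error decays slowly.* Let $\theta$ be the smallest eigenvalue of $Q$. The inequality $\xi^\top H\xi\ge\sum_{i\ge1}\xi_i^2$ shows that $\theta\ge1/(n+1)$. Restricted to $\xi_0=0$, it shows that all other eigenvalues are at least $1$. The test vector $e_0-\frac1n\sum_{i\ge1}e_i$ gives $\theta\le2/n$.

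The minimizer $\lambda^*$ is unique, hence symmetric, and hence has positive weights. The point with $\lambda_0=3/8$ and equal remaining weights has $nf=23/64$. By (8), $\lambda_0^*=3/8+o(1)$.

In state (7), the error $e=\lambda-\lambda^*$ thus has norm at least $1/8-o(1)$, while $e^\top Qe=O(1/n)$. So its component along the lowest eigenvector has size at least $1/9$. Each step multiplies this component by at least $1-120/n^2$. As $f$ is nonincreasing from the start, for all $T$ we obtain
$$f(x_T)-f^*\ge\frac1{162(n+1)}\Big(1-\frac{120}{n^2}\Big)^{2T}.$$
For large $n$ this implies the theorem. ∎

The non-lazy variant compares the local gap with the Frank–Wolfe gap $\langle c,\lambda\rangle-\min_ic_i$ instead of $\Phi$. It visits the same points, because the local gap is the smaller of the two during the first $n$ iterations and the larger afterwards. The lower bound therefore applies to it as well.

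## 5 Lower Bounds for All Span Oracles

Conjugate gradients would solve the final subproblem of Section 4 in a few steps. A lower bound for all span oracles needs many hard subproblems.

**Theorem 5.1.** *Fix $K\ge1$. For every span oracle and every sufficiently small $\varepsilon$, there are a simplex of dimension $n=\Theta(1/\varepsilon)$ with $D^2\le8$, an objective $f(x)=\frac12\|x\|^2-\langle b,x\rangle$ with $\mu=\Omega(1/n)$, and a start vertex with the following property. To reach $f(x)-f^*\le\varepsilon$, BCG with the LP implementation needs*

1. *$\Omega(\varepsilon^{-4/3})$ gradient evaluations;*
2. *$\Omega(\varepsilon^{-3/2})$ gradient evaluations, if the oracle is stable.*

*For randomized oracles the bounds hold in expectation. The implied constants depend only on $K$.*

The two bounds equal $\Omega(n^{4/3})$ and $\Omega(n^{3/2})$, while $LD^2/\mu=O(n)$. They therefore also match the linear rates of Theorem 3.1 up to a factor $\log n$.

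The instance has *base vertices*, which carry a prescribed spectrum, and *triggers*, which lie near the centroid of the base. Adding a trigger leaves that spectrum unchanged but perturbs the base weights. The size of the perturbation is random, so the oracle cannot prepare for it. The oracle may drop base vertices to simplify the spectrum, but Frank–Wolfe steps must restore all of them before the next new trigger is chosen.

### 5.1 The instance

A *layout* is a finite collection of disjoint blocks $I_\tau$. Block $\tau$ has an integer *level* $\nu_\tau\ge1$. It consists of $2\nu_\tau$ indices with signs $\sigma_i=\pm1$, half of them positive. Let $I=\bigcup_\tau I_\tau$ and $k=|I|$. Each block also has a *share* $w_\tau$, with
$$w_\tau\ge1/k,\qquad\sum_\tau w_\tau\le1.$$
A block is *heavy* if $w_\tau\ge\nu_\tau/\sqrt k$.

Let $A\ge1$ be a constant to be chosen later, and set
$$\rho=\frac1{600AK},\qquad\beta=\frac{\rho^3}k.$$
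Let $J$ be a further set of $k$ indices. Draw $a_j$, $j\in J$, independently and uniformly from $[\rho^2,2\rho^2]$. With orthonormal vectors $e_i,e_j,z_\tau$, the base vertices and triggers are
$$v_i=e_i-\frac1k\sum_{i'\in I}e_{i'}+\sigma_i\sqrt{1-\tfrac1{2\nu_\tau}}\;z_\tau\quad(i\in I_\tau),\qquad v_j=\sqrt{a_j}\,e_j\quad(j\in J).$$
They are affinely independent and have norm at most $\sqrt2$. Their convex hull $P$ is thus a simplex of dimension $2k-1$ with $D^2\le8$. Define
$$\pi_i=\frac{\rho w_\tau(2+\sigma_i)}{4\nu_\tau}\quad(i\in I_\tau),\qquad\pi_j=\frac\beta{a_j}\quad(j\in J),\qquad b=\sum_{i\in I\cup J}\pi_iv_i.$$
The entries of $\pi$ sum to at most $\rho$ on each of $I$ and $J$. The base has centroid $0$, so $b\in P$ and $f(x)-f^*=\frac12\|x-b\|^2$. BCG starts at any base vertex.

For a point $x$ with weights $\lambda$, put
$$r=x-b,\qquad\xi=\lambda-\pi,\qquad\bar\xi=\frac1k\sum_{i\in I}\xi_i,\qquad\zeta_i=\xi_i-\bar\xi,\qquad u_\tau=\sum_{i\in I_\tau}\sigma_i\xi_i.$$
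The $\zeta_i$, $i\in I$, are coordinates of $r$. The numbers $c_i=\langle\nabla f(x),v_i\rangle$ are
$$c_i=\zeta_i+\sigma_i\Big(1-\frac1{2\nu_\tau}\Big)u_\tau\quad(i\in I_\tau),\qquad c_j=a_j\lambda_j-\beta\quad(j\in J).$$
In particular,
$$\sum_{i\in I}c_i=0,\qquad\sum_{i\in I_\tau}\sigma_ic_i=2\nu_\tau u_\tau. \tag{9}$$

To bound $\mu$, take any vector $\xi$ with zero sum and define $\zeta$ from it as above. Then
$$\|\xi\|_1\le\|\zeta\|_1+2\|\xi_J\|_1\le\frac{3\sqrt k}\rho\Big\|\sum_i\xi_iv_i\Big\|.$$
Fact 2.1 gives $\mu=\Omega(1/k)$.

### 5.2 Adding a trigger

A *fresh step* is a Frank–Wolfe step toward a trigger that has never been active. Call $x\in P$ *close* if $\|r\|^2\le2\rho\beta$, that is, $\|r\|\le\sqrt2\rho^2/\sqrt k$. Since $f$ never increases, all iterates after a close iterate are close.

At a close point, $\sum_{j\in J}\lambda_j\le\rho+\sqrt k\|r\|/\rho\le3\rho$. Hence
$$\bar\xi\ge\frac{1-4\rho}k\ge\frac1{2k}. \tag{10}$$
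Moreover, every index in a heavy block has positive weight:
$$\lambda_i=\pi_i+\bar\xi+\zeta_i\ge\frac\rho{4\sqrt k}-\|r\|>0. \tag{11}$$

**Lemma 5.2.** *Immediately before each fresh step, toward $v_j$ say, the iterate is close and all base weights are positive. Moreover, $|u_\tau|\le2K\beta$ for all $\tau$, and $g=\langle\nabla f(x),x-v_j\rangle$ satisfies $\Phi/K\le g\le2\beta$.*

*Proof.* The trigger minimizes $c$ and has $c_j=-\beta$. So all entries of $c$ are at least $-\beta$. Put $M=\|c\|_\infty\ge\beta$. By (9), $|u_\tau|\le M$ and $\|c_I\|_1\le2k\beta$.

Before the first fresh step no trigger has weight, so (10) holds. Also $\|\zeta\|^2\le\langle c_I,\zeta\rangle$, which by Cauchy–Schwarz implies $\langle c_I,\zeta\rangle\le\|c_I\|^2$. Therefore
$$\|r\|^2=\langle c_I,\zeta\rangle+\sum_{j'\in J}\frac{\beta^2}{a_{j'}}\le2\rho^3M+\rho\beta. \tag{12}$$
Before any later fresh step, the iterate is close by induction. In either case (10) holds and $\|r\|^2\le2\rho M$. Thus
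$$\langle c,\lambda\rangle=\|r\|^2+\langle c,\pi\rangle\le4\rho M,\qquad\Phi/K\le g\le4\rho M+\beta. \tag{13}$$

A base index of weight zero has $\zeta_i\le-1/(2k)$ by (10), and so
$$c_i\le M-\frac1{2k}. \tag{14}$$
A trigger of weight zero has value $-\beta$. Hence, if $M>\beta$, then $M=c_i$ for an index of positive weight. The local gap is below $\Phi$, so (13) gives
$$M\le\langle c,\lambda\rangle+\Phi\le8K\rho M+K\beta.$$
We conclude that $M\le2K\beta$ in all cases.

Now (12) shows that the iterate is close at the first fresh step, and (13) gives $g\le2\beta$. Finally, the right-hand side of (14) is less than $-\beta$, so no base weight vanishes. ∎

Let $u_\tau^+$ be the value of $u_\tau$ just after a fresh step. Call the step *effective* if
$$|u_\tau^+|>A\Phi w_\tau^2\qquad\text{for every block }\tau.$$

**Lemma 5.3.** *Conditionally on everything before it, a fresh step is effective with probability at least $1/2$.*

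*Proof.* A trigger $v_j$ that has never been active has $c_j=-\beta$, regardless of $a_j$. The restrictions of $f$ available to the simplex descent oracle do not involve $a_j$ either. So $a_j$ is still uniform on $[\rho^2,2\rho^2]$ when $v_j$ is selected.

Since $v_j$ is orthogonal to $x$, the step length is
$$\gamma=\frac g{\|x\|^2+a_j}\le\frac{2\beta}{\rho^2}<1.$$
We have $\|x\|\le\|b\|+\|r\|\le2\rho$, so $|\partial\gamma/\partial a_j|\ge g/(36\rho^4)$. The density of $\gamma$ is therefore at most $36\rho^2/g\le36K\rho^2/\Phi$.

The step multiplies all base weights by $1-\gamma$. Thus
$$u_\tau^+=u_\tau-\gamma\sum_{i\in I_\tau}\sigma_i\lambda_i,\qquad\text{where}\quad\sum_{i\in I_\tau}\sigma_i\lambda_i=\frac{\rho w_\tau}2+u_\tau\ge\frac{\rho w_\tau}4.$$
The last inequality uses Lemma 5.2 and $w_\tau\ge1/k$. The event $|u_\tau^+|\le A\Phi w_\tau^2$ confines $\gamma$ to an interval of length at most $8A\Phi w_\tau/\rho$. Its probability is at most $288AK\rho w_\tau\le w_\tau/2$. Summing over the blocks proves the lemma. ∎

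The *correction* after a fresh step is the sequence of simplex descent calls up to the next weak-separation call. Its polynomial $p$ is the product of the polynomials of these calls. So $p(0)=1$, and $\deg p$ is at most the cost of the correction. A block is *intact* if all its vertices stay active throughout the correction. By (11), heavy blocks are always intact.

**Lemma 5.4.** *If the correction after an effective fresh step is finite, then every intact block satisfies*
$$|p(2\nu_\tau)|\le\frac1{2Aw_\tau^2}.$$

*Proof.* The signs in a block sum to zero. So whenever $I_\tau$ is active, (9) gives
$$\sum_{i\in I_\tau}\sigma_i\,d_S(\lambda)_i=2\nu_\tau u_\tau,$$
regardless of which other vertices are active. Comparing (2) and (3), each call multiplies $u_\tau$ by the value of its polynomial at $2\nu_\tau$. The correction therefore ends with $u_\tau=p(2\nu_\tau)u_\tau^+$.

At that point the local gap is below $\Phi$. Pairing the positive and negative indices in (9) gives $|u_\tau|\le\Phi/2$. Dividing by $|u_\tau^+|$ proves the claim. ∎

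**Lemma 5.5.** *Suppose that every correction after an effective fresh step costs at least $N$ or drops at least $N$ base vertices. Then the expected cost of reaching accuracy $\rho^4/(8k)$ is at least $(k/2-1)N/2$.*

*Proof.* Each trigger of weight zero contributes $\beta^2/(2a_j)\ge\rho^4/(4k^2)$ to $f(x)-f^*$. So the stated accuracy requires at least $k/2$ fresh steps. We may assume that it is reached almost surely, as otherwise the expected cost is infinite.

By Lemma 5.2, every base vertex dropped in a correction returns before the next fresh step. Each one needs its own Frank–Wolfe step. The cost between an effective fresh step and the next fresh step is thus at least $N$ in both cases. Now apply Lemma 5.3 to the first $k/2-1$ fresh steps. ∎

### 5.3 Choosing the layout

*Proof of Theorem 5.1(1).* For an integer $m\ge64$, use the levels
$$\mathcal N=\{1,2,\dots,17\}\cup\{1^2,2^2,\dots,m^2\}.$$
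There are $m+13$ of them, and $\sum_{\nu\in\mathcal N}1/\nu<4$. The blocks are as follows.

- For each level $\nu\le\sqrt m$, take one block of share $1/(8\nu)$.
- For each level $\nu>\sqrt m$, take $\lceil m^2/\nu\rceil$ blocks of share $1/k$.

Every level contributes at most $4m^2$ indices, and at least $m/2$ levels contribute at least $2m^2$. Hence $m^3\le k\le5m^3$. Each of the two kinds of block has total share at most $1/2$. Blocks of the first kind are heavy, since $8\nu^2\le8m\le\sqrt k$. For the second kind, $k\le5\nu^6$. So every block has $w_\tau\ge\nu_\tau^{-6}/8$.

Suppose that a correction after an effective fresh step costs less than $m/2$ and drops fewer than $m/2$ base vertices. Let $E$ be the set of levels with no intact block. Each $\nu\in E$ exceeds $\sqrt m$ and accounts for at least $m^2/\nu$ dropped vertices. Therefore
$$\sum_{\nu\in E}\frac1\nu\le\frac1{2m}.$$
For the remaining levels, Lemma 5.4 gives $|p(2\nu)|\le32\nu^{12}/A$. Lemma A.1, applied to $\theta\mapsto p(2\theta)$, yields
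$$1=p(0)\le C_0\sum_{\nu\in\mathcal N\setminus E}\nu^{-13}|p(2\nu)|\le\frac{128\,C_0}A.$$
This is a contradiction for $A=129\,C_0$.

Lemma 5.5 thus applies with $N=m/2$, and the expected cost is $\Omega(km)=\Omega(k^{4/3})$. Some fixed choice of the $a_j$ has at least this expected cost. Finally, take the largest $m$ with $5m^3\le\rho^4/(8\varepsilon)$. Then $\varepsilon\le\rho^4/(8k)$ and $k=\Theta(1/\varepsilon)$. ∎

*Proof of Theorem 5.1(2).* Let $A=4$, and let $k$ be the largest multiple of $8$ not exceeding $\rho^4/(8\varepsilon)$. Use two blocks, of levels $1$ and $k/2-1$, each with share $1/2$. The first is heavy, so Lemma 5.4 gives $|p(2)|\le1/2$ for every finite correction after an effective fresh step.

Suppose such a correction drops fewer than $k/8$ base vertices. Then at least $k/4$ vertices of each sign in the large block stay active. Let $\xi$ be the sign vector on exactly $k/4$ of each. It has zero sum, $\|\xi\|^2=k/2$, and $\|\sum_i\xi_iv_i\|^2\ge\frac12(k/2)^2$. Hence $L_{f_S}\ge k/4$ in every call.

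By stability, $|p|\le1$ on $[0,k/4]$. If the correction costs $q$, Markov's inequality for polynomials gives $|p'|\le8q^2/k$ on that interval. Therefore
$$\frac12\le|p(0)-p(2)|\le\frac{16q^2}k.$$
Lemma 5.5 applies with $N=\sqrt{k/32}\le k/8$, and gives expected cost $\Omega(k^{3/2})$. Fixing the $a_j$ as before completes the proof. ∎

Part 2 also holds for the accelerated *projected* gradient method of Beck and Teboulle (2009) with a constant step length at most $1/L_{f_S}$. Its convergence estimate, with the starting point as comparator, shows that no projected iterate is worse than the start. By (11), both weights of the heavy block stay positive, so each projection shifts them equally. Their difference therefore follows the unprojected recursion, which is stable. This is all that the proof of part 2 uses.

## 6 Final remarks

The lower bounds count gradient evaluations of the weight problem, which for quadratics are products with its Gram matrix. The number of weak-separation calls remains $O(LD^2/\varepsilon)$ for every oracle considered. The results are thus consistent with the good performance reported for BCG when linear programming dominates the running time.

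The loss is avoidable outside the span model. An oracle can also compute the pairwise step of Tsuji et al. (2022). It takes that step if it drops a vertex, and otherwise takes the better of the pairwise and SiGD steps. The proof of Theorem 3.1 then gives $\vartheta=0$. Theorem 5.1 shows that, within the BCG loop, some departure from the span model is necessary for this rate.

Part 1 of Theorem 5.1 also holds if the oracle reuses gradients from earlier calls of the same correction, because the correction still has a polynomial of degree at most its cost. We do not cover mirror descent, or oracles that carry gradient directions across Frank–Wolfe steps. It also remains open whether the logarithmic factor in the linear rates is necessary for $\vartheta=1/2$ and $\vartheta=1/3$.

## A Interpolation with missing nodes

**Lemma A.1.** *There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge5$ and $\mathcal N=\{1,\dots,17\}\cup\{1^2,\dots,m^2\}$. Let $E\subseteq\mathcal N$ satisfy $\sum_{\nu\in E}1/\nu\le1/(2m)$. Then every polynomial $p$ of degree less than $m/2$ satisfies*
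$$|p(0)|\le C_0\sum_{\nu\in\mathcal N\setminus E}\nu^{-13}|p(\nu)|.$$

*Proof.* Every node is at most $m^2$, so $|E|\le m/2$. More than $\deg p$ nodes remain, and Lagrange interpolation gives $p(0)=\sum_{\nu\in\mathcal N\setminus E}\Lambda_\nu p(\nu)$ with
$$|\Lambda_\nu|=\prod_{\nu'\in E}\Big|1-\frac\nu{\nu'}\Big|\ \cdot\prod_{\nu'\in\mathcal N\setminus\{\nu\}}\frac{\nu'}{|\nu'-\nu|}.$$
The first product is at most $\exp(\nu\sum_{\nu'\in E}1/\nu')\le e^{\nu/(2m)}$.

Let $\nu=l^2$. The square nodes contribute to the second product the factor
$$\prod_{j\le m,\ j\ne l}\frac{j^2}{|j^2-l^2|}=\frac{2\,(m!)^2}{(m-l)!\,(m+l)!}=2\prod_{i=1}^l\Big(1-\frac l{m+i}\Big)\le2e^{-\nu/(2m)}.$$
This cancels the growth of the first product. Each of the thirteen non-square nodes $\nu'\le17$ contributes at most $17\cdot18/\nu$, because $\nu\le18|\nu-\nu'|$. Hence $|\Lambda_\nu|=O(\nu^{-13})$.

If $\nu$ is not a square, then $\nu\le17$. The product $\prod_{j\ge1}|1-\nu/j^2|$ converges to a positive limit, so $|\Lambda_\nu|$ is bounded independently of $m$ and $E$. Enlarging $C_0$ covers these thirteen nodes. ∎
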